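# Base Fee Collapse in EIP-1559: One Small Committed Miner Suffices When Enough Miners Are Rational

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minority miner can profit from briefly lowering Ethereum's base fee, and a second miner may find it rational to join her. We determine where this leads when many miners best respond to each other. Our model has steady demand of moderate elasticity, no floor on the base fee, and fully informed miners who maximize undiscounted profit. One miner commits to a strategy for $T$ blocks. She makes no payments, and her only threat is to return to essentially honest mining.

We show that, however small she is, she can make the collapse of the base fee the *unique* subgame-perfect outcome. The expected burn falls from $\Theta(T)$ to $O(\sqrt T)$, and she profits when $T$ is large. This holds for every distribution of power among the rational miners, provided their total share exceeds an explicit constant that depends only on demand and the adjustment rate. For sufficiently many equal rational miners, we obtain a burn of $O(\log T)$ and find the exact amount of unconditionally honest power that prevents a collapse. With linear demand and Ethereum's parameters, it is 44.9% against an attacker of vanishing size.

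## 1 Introduction

Ethereum prices its block space through EIP-1559 [4]. Every transaction pays a *base fee*, which rises after large blocks, falls after small ones, and is burned. Roughgarden [13] showed that a miner who cares only about her current block gains nothing by deviating from this mechanism.

A miner who looks further ahead can withhold transactions now in order to pay less later. The usual defense is decentralization. Withholding is a public good among miners: one bears the cost, and everyone else can fill cheap blocks. The proposal therefore expected a lasting attack to require a majority [4], and the myopic model is justified by the observation that a small miner rarely proposes again soon [13].

Azouvi, Goren, Heimbach and Hicks [1] weakened this defense. A miner with about 20% of the power can gain by lowering the base fee for the length of her own consecutive turns. Moreover, once her strategy is fixed, a smaller miner may prefer to help her. Their analysis compares specific strategies for these two miners and keeps all others honest. It leaves open whether the attack spreads through the network or is stopped by free riding.

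This paper answers that question for an attacker $X$ who can commit to her strategy. We keep the steady state of [1] and allow any number of rational miners with arbitrary strategies, together with a share of miners who are always honest. Under the assumptions of Section 3, we prove the following.

- **No positive power threshold exists** (Theorem 1). Suppose that $X$ and the honest miners together hold less than an explicit constant $\nu_0$, which is $7/32$ for linear demand. Then $X$ has a strategy whose unique subgame-perfect equilibrium burns $O(\sqrt T)$ in $T$ blocks. She may be the smallest miner in the network, and she keeps almost all the fees she would otherwise have burned.
- **The commitment causes the collapse** (Theorem 2). With many equal rational miners and an honest $X$, backward induction, with ties broken toward smaller blocks, keeps the base fee close to its target for every $T$.
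- **Honest power has a sharp threshold** (Theorems 3 and 4). For $n$ equal rational miners with $n$ large, the sign of one explicit quantity decides the outcome. Either $X$ can force a burn of $O(n+\log T)$, or every equilibrium burns $\Omega(T)$ whatever she does.

A finite horizon ordinarily makes cartels unravel. Here it works for the attacker, because it makes the equilibrium unique. The results are asymptotic in $T$, and a smaller attacker needs a longer campaign.

## 2 The Fee Mechanism in Ethereum

**Block proposals.** Time proceeds in slots. The proposer of each slot is drawn independently, with probability equal to her share of the mining or staking power. We call all proposers miners and ignore fixed block rewards.

**Base fee.** We normalize the target block size to $1$, so the maximum size is $2$. A block of size $s_t$ at base fee $b_t$ burns $b_ts_t$ and sets
$$b_{t+1}=b_t\,g(s_t),\qquad g(s)=1+\phi(s-1).$$
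Here $\phi\in(0,1)$, and Ethereum uses $\phi=1/8$. The update can be rewritten as
$$b_ts_t=b_t+(b_{t+1}-b_t)/\phi. \tag{1}$$

## 3 Model and Assumptions

**Users.** Every slot has the same demand. Order the divisible transactions by their total offer per unit of gas, and let $P(s)$ be the offer at position $s$. The function $P:[0,\bar s]\to[0,\infty)$ is continuous and strictly decreasing. The number $\bar s\in(1,2]$ is the size of an honest block at base fee zero. We write
$$V(s)=\int_0^sP,\qquad \bar V=V(\bar s),\qquad b^*=P(1),\qquad D(b)=\max\{s:P(s)\ge b\}.$$
Thus $b^*$ is the target base fee, and $D(b)$ is the volume of transactions that cover the fee $b\le b^*$.

A proposer chooses $s\in[0,D(b)]$ and earns $u(b,s)=V(s)-bs$. As in [1], a reduction of the base fee accrues to the miner. Unlike there, tips vary across transactions. The *honest* block has size $D(b)$ and earns the largest immediate profit, $u^*(b)$.

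**Steady state.** We make two assumptions on demand.

- **(A1)** The function $g(s)P(s)$ is strictly decreasing.
- **(A2)** The function $D$ is $L$-Lipschitz on $[0,b^*]$, with $\phi Lb^*<1$.

At the target, both amount to a demand elasticity below $1/\phi=8$. Our running example is *linear demand*, $P(s)=b^*(2-s)$ with $\bar s=2$ and $\phi=1/8$. It satisfies both.

An honest block moves the fee to $h(b)=b\,g(D(b))$. By (A1), $h$ is continuous and strictly increasing, with $h(b^*)=b^*$ and $h(b)>b$ for $b<b^*$. We start at $b_1=b^*$, so the fee always lies in $(0,b^*]$. By (1), the total burn of slots $1,\dots,T$ satisfies
$$\sum_{t\le T} b_t-b^*/\phi\ \le\ \mathrm{Burn}\ \le\ \sum_{t\le T} b_t. \tag{2}$$
It is convenient to let the proposer choose the next fee $y\in\Gamma(b)=[(1-\phi)b,\,h(b)]$. We write $\pi(b,y)$ for her profit from that block.

**Miners.** There are three kinds of miners.

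- The attacker $X$ has power $p_x>0$.
- Honest miners have total power $\mu\ge0$ and always propose honest blocks.
- Rational miners $Y_1,\dots,Y_n$ have powers $p_i>0$, with total $\rho>0$.

We put $\nu=\mu+p_x=1-\rho$. All parameters, past proposers and past blocks are public.

Miner $Y_i$ maximizes her expected profit in slots $1,\dots,T$ plus a value $R_i(b_{T+1})$ for the fee left behind. We assume:

- **(A3)** Each $R_i$ is bounded, continuous and strictly decreasing, and $\pi(b,\cdot)+R_i$ has a unique maximizer on $\Gamma(b)$ for every $b$.

The *standard ending* $R_i=p_iu^*$ describes a game that stops one slot later. It satisfies (A3), as shown in Appendix A.

**Commitment.** Before slot 1, miner $X$ announces a strategy and is bound by it. An *equilibrium* is a subgame-perfect equilibrium of the resulting game among $Y_1,\dots,Y_n$. They cannot commit, and no miner ever pays another.

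## 4 A Small Miner's Commitment

**Honest strategy.** If everyone is honest, the fee stays at $b^*$. The burn is then $b^*T$, and each block earns $V(1)-b^*$.

Now let $X$ be honest and let the rational miners optimize. Set $U_i(T+1,\cdot)=R_i$ and, for $t\le T$,
$$M_i(t,b)=\max_{y\in\Gamma(b)}\big[\pi(b,y)+U_i(t+1,y)\big],$$
$$U_i(t,b)=p_iM_i(t,b)+\sum_{j\ne i}p_j\,U_i\big(t+1,y_j(t,b)\big).$$
Here $y_i(t,b)$ is the least maximizer. The index $j$ also ranges over $X$ and the honest miners, for whom $y_j(t,b)=h(b)$. We call this backward-induction equilibrium the *baseline*.

We do not solve for the baseline, and we do not assume that it is continuous in $b$. We only need its order structure.

**Lemma 1.** *The baseline is well defined. Each $y_i(t,\cdot)$ is nondecreasing, and each $U_i(t,\cdot)$ is nonincreasing. For $t\le T$ and $b<b'\le b^*$,*
$$M_i(t,b)-M_i(t,b')\ge b'-b,\qquad U_i(t,b)-U_i(t,b')\ge p_i(b'-b).$$

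*Proof.* See Appendix A.

**Deviation from honest strategy.** A *plan* prescribes a feasible block size for each slot, as a function of the sequence of proposers up to and including that slot. Honest miners stay honest, and slot $T$ is played as in the baseline.

A plan is *enforceable* if, whenever $Y_i$ proposes in slot $t$ at fee $b$, her expected remaining payoff under the plan is at least $M_i(t,b)$. Miner $X$ follows the plan as long as everyone else does, and otherwise returns to honest mining. To break ties, she also trims her block in slot $T$.

**Lemma 2.** *For every enforceable plan, $X$ has a strategy with a unique equilibrium. Its outcome is the plan, except that a block of $X$ in slot $T$ is empty. After a deviation, $X$ mines honestly in all slots before $T$.*

*Proof.* See Appendix A.

## 5 The Attack's Effect on Other Miners

We now construct enforceable plans that drive the fee down.

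### 5.1 Any Distribution of Power

A plan must be at least as good as the baseline for every miner at every moment, although the baseline is unknown. We achieve this by simulating the baseline at a fictitious fee.

A *shadow plan* maintains a *shadow fee* $\beta_t\in[b_t,b^*]$. When $j$ proposes in slot $t$, the shadow fee moves to $y_j(t,\beta_t)$. The real blocks are as follows.

- Suppose the proposer is rational and her baseline block at fee $\beta_t$ has size $s$. She mines the unique size $s'\le s$ with $u(b_t,s')=u(\beta_t,s)$.
- An honest proposer mines $D(b_t)$.
- Miner $X$ mines a size of at most $D(\beta_t)$, specified by the plan.

In each case the real fee stays at or below the shadow fee. Before the proposer of a slot is drawn, the plan may *reset* the shadow fee to the real fee, and it always does so before slot $T$. A reset from $\beta$ to $b$ before slot $t$ gives $Y_i$ the *gain*
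$$J_i(t)=U_i(t,b)-U_i(t,\beta)\ge0.$$
We set $J_i(t)=0$ if there is no reset. The symbol $\beta_t$ denotes the value after any reset.

**Lemma 3.** *Under a shadow plan, the expected payoff of $Y_i$ from slot $t$ onward is $U_i(t,\beta_t)+\mathbb E\sum_{\tau>t}J_i(\tau)$. Conditional on her proposing in slot $t$, the same formula holds with $M_i$ in place of $U_i$.*

*Proof.* See Appendix A.

A rational miner thus spends everything she saves on the base fee on withholding further transactions. This widens the gap between the two fees, so the next miner saves more and withholds more. One empty block by $X$ starts the cascade. Miner $X$ deters defection by promising to underfill her own blocks later.

**Theorem 1.** *Assume (A1)–(A3), and suppose that*
$$\mu+p_x<\nu_0:=\Big(2+\frac{(1+\phi)\,L\,P(0)}{1-\phi Lb^*}\Big)^{-1}.$$
*For every $T$, miner $X$ has a strategy with a unique equilibrium, in which*

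1. *the expected burn is $O(\sqrt T)$;*
2. *the expected profit of $X$ is at least $p_xT\,V(1)-O(\sqrt T)$;*
3. *every $Y_i$ receives at least her baseline payoff.*

*The hidden constants do not depend on $T$. They grow polynomially in $1/p_x$ and $1/\min_ip_i$.*

*Proof.* See Appendix A.

For linear demand, $\nu_0=7/32\approx22\%$. Asymptotically, $X$ then earns at least $1.5\,b^*$ per block, compared with $0.5\,b^*$ when all miners are honest.

### 5.2 Many Equal Miners

We next consider the networks for which the myopic model was intended. Fix the demand, $\phi$, $\mu$ and $p_x$. Let the $n$ rational miners each have power $p=\rho/n$ and the standard ending. They share one value function $U$ and one baseline policy $y$.

Without a commitment by $X$, free riding does protect the base fee, uniformly in the horizon.

**Theorem 2.** *Assume (A1) and (A2). For every $b^\circ\in(0,b^*)$ there are $\kappa$ and $n_0$ such that, for all $n\ge n_0$, all $T$ and all $t\le T$,*

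1. *$U(t,b)\le U(t,b^*)+\bar V+p\kappa\log(b^*/b)$ for all $b\in(0,b^*]$;*
2. *$y(t,b)\ge b^\circ$ for all $b\in[b^\circ,b^*]$.*

*In particular, the baseline fee never falls below $b^\circ$.*

*Proof.* See Appendix A.

Define the *break-even size* $\hat s\in(0,1)$ by $V(\hat s)=V(1)-b^*$. A block of this size at fee zero earns as much as an honest block at fee $b^*$. With $\ell(s)=\log g(s)$, put
$$\Lambda=\mu\,\ell(\bar s)+p_x\,\ell(0)+\rho\,\ell(\hat s).$$
This is the drift of the logarithm of the fee near zero when honest miners take all demand, $X$ mines empty blocks, and rational miners just break even.

**Theorem 3.** *Assume (A1), (A2) and $\Lambda<0$. There is $n_0$ such that, for all $n\ge n_0$ and all $T$, miner $X$ has a strategy whose unique equilibrium has expected burn $O(n+\log T)$.*

*If also $\mu\,\ell(\bar s)+(1-\mu)\ell(\hat s)<0$, she can achieve this while earning $\Omega(T)-O(n+\log T)$ more than under all-honest play. The hidden constants depend on neither $n$ nor $T$.*

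*Proof.* See Appendix A.

## 6 Possible Mitigations

**A smaller adjustment parameter.** Reducing $\phi$ raises the power needed for the deviation of [1]. It does not remove our attack. Assumptions (A1) and (A2) remain valid, and $\nu_0$ increases.

**Honest power.** Enough unconditionally honest miners do prevent a collapse, and the condition in Theorem 3 is tight.

**Theorem 4.** *Assume (A1)–(A3) and $\Lambda>0$, and let the powers $p_i$ be arbitrary. For every strategy of $X$, every Nash equilibrium among the rational miners has expected burn at least*
$$\frac{\Lambda}{\mu\phi L}\,T-O(1).$$

*Proof.* See Appendix A.

For many equal rational miners, Theorems 3 and 4 settle all cases except $\Lambda=0$. As $p_x\to0$, the honest power required tends to
$$\mu^*=\frac{-\ell(\hat s)}{\ell(\bar s)-\ell(\hat s)}.$$
For linear demand, $\hat s=2-\sqrt3$ and $\mu^*\approx44.9\%$. When tips are thin, $\hat s$ is close to $0$, and a rational miner contributes to $\Lambda$ almost exactly as the attacker does. A near-majority condition therefore survives, but it concerns all miners who respond to incentives taken together.

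## 7 Discussion

**Myopic vs. non-myopic.** Theorem 2 supports the myopic approximation in a decentralized network. Theorem 3 shows that the approximation is fragile. In the same network, changing the behavior of one arbitrarily small miner can remove almost the entire burn.

**Limitations.** Miner $X$ must be able to commit, since her promised underfilled blocks cost her money when they fall due. The rational miners must reason over the whole campaign. The plans use the demand curve, the power distribution and the identities of proposers. We do not model random demand, discounting, fake transactions or a minimum base fee. The theorems describe the incentives of the mechanism and do not estimate the cost of attacking the deployed network.

## 8 Related Work

**Manipulability of the base fee.** Roughgarden [13] analyzes a cartel of all miners, and Ferreira et al. [7] pose non-myopic miners as an open direction. Azouvi et al. [1] and Hougaard and Pourpouneh [9] exhibit profitable minority deviations. Our starting point is the analysis in [1] of one miner responding to a fixed attacker. Berger et al. [3] find the cheapest way to consume a given amount of gas under the exponential update rule, which is a problem with a single decision maker. Summing the logarithmic fee updates, as in our proof of Theorem 4, follows Leonardos et al. [11].

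**Commitment and market power.** Landis and Schwartzbach [10] attack EIP-1559 through commitments by *users*, all of whom can deploy contracts, in a single auction with a fixed base fee. Levy et al. [12] show in a static model that the share of the largest miner governs whether a market-clearing equilibrium exists. To our knowledge, no earlier work obtains the collapse of the base fee as a unique equilibrium, or the threshold $\Lambda=0$.

**Finitely repeated games.** Enforcing a plan by reverting to an equilibrium goes back to Friedman [8], and using end-game rewards to Benoit and Krishna [2]. The idea that a small commitment or departure from rationality can support much cooperation is due to Chou and Geanakoplos [5] and Conlon [6], for smooth repeated games. Salizzoni et al. [14] sustain cooperation through refundable deposits by the players, including in a common-pool game.

Our game has an endogenous state and possibly discontinuous continuation values, and the only available reward is underfilling a block. The shadow construction addresses these features. The monotonicity in Lemma 1 uses the standard argument of Topkis [15].

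## 9 Conclusion and Future Work

In the steady-state model studied here, a small committed miner can turn base fee manipulation into the only equilibrium, provided enough of the other miners are rational. Among many equal miners, what prevents this is a sufficient share of unconditionally honest power, and we determined that share exactly.

We have not proved the sharp threshold for unequal miners, nor that the rate $\sqrt T$ is optimal. Our proofs also do not cover the geometric averaging rule proposed in [1], whose state has two dimensions. Finally, it would be useful to know whether reputation can replace commitment.

## A Omitted Proofs

Define $f$ by $f(\ell(s))=V(s)$. Then $f'(\ell(s))=g(s)P(s)/\phi$, so $f$ is strictly concave by (A1). By (1),
$$\pi(b,y)=f(\log y-\log b)-\frac{y-(1-\phi)b}{\phi}. \tag{3}$$

To check (A3) for the standard ending, note that $(u^*)'=-D$ and $\phi yD(y)=h(y)-(1-\phi)y$. The derivative of $\pi(b,y)+p_iu^*(y)$ with respect to $\log y$ is therefore
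$$f'(\log y-\log b)-\big[(1-p_i(1-\phi))\,y+p_ih(y)\big]/\phi.$$
This is strictly decreasing in $y$, so the maximizer is unique.

### Proof of Lemma 1

We use backward induction, adding the claim that $U_i(t,\cdot)$ is left-continuous. Suppose that $U_i(t+1,\cdot)$ is nonincreasing and left-continuous. It is then upper semicontinuous, so the maximum defining $M_i(t,b)$ is attained and has a least maximizer.

*Monotone policy.* By (3) and the strict concavity of $f$, the function $\pi$ has strictly increasing differences in $(b,y)$. Let $b<b'$, with maximizers $y$ and $y'$, and suppose that $y>y'$. Both endpoints of $\Gamma$ are increasing, so $y$ and $y'$ are both feasible at both fees. Adding the two optimality inequalities gives
$$\pi(b,y)-\pi(b,y')\ge\pi(b',y)-\pi(b',y'),$$
which contradicts strictly increasing differences.

*Slope.* Start from an optimal block at $b'$ and lower the current fee continuously to $b$. While the block size $s$ is below $1$, keep the next fee fixed, which increases $s$. At current fee $z$, the profit then grows at rate
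$$\big[g(s)P(s)/z-(1-\phi)\big]/\phi\ge1,$$
because $g(s)P(s)\ge b^*\ge z$. Once $s\ge1$, keep the size fixed. The profit then grows at rate $s\ge1$, and the next fee falls.

All these blocks are feasible, and the continuation value never decreases. Hence $M_i(t,b)-M_i(t,b')\ge b'-b$. The other terms of $U_i(t,\cdot)$ are nonincreasing, which gives the bound for $U_i$.

*Left-continuity.* Let $b_k\uparrow b$. Then $y_i(t,b_k)$ increases to some $y\in\Gamma(b)$ with $y\le y_i(t,b)$. By the left-continuity of $U_i(t+1,\cdot)$,
$$M_i(t,b)\le\lim_kM_i(t,b_k)=\pi(b,y)+U_i(t+1,y)\le M_i(t,b).$$
So $y$ is a maximizer, and it equals $y_i(t,b)$. Thus $M_i(t,\cdot)$ and all the nondecreasing maps $y_j(t,\cdot)$ are left-continuous. It follows that $U_i(t,\cdot)$ is left-continuous as well. ∎

### Proof of Lemma 2

Miner $X$ recommends the plan until a rational miner deviates, and the baseline from then on. She follows her own recommendation before slot $T$. In slot $T$ she mines $(1-\gamma_k)D(b)$, where $k$ is the number of slots in which a rational miner departed from the current recommendation.

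To choose the numbers $\gamma_k$, let
$$e_i(\gamma,b)=R_i\big(h(b)-\gamma\phi bD(b)\big)-R_i(h(b)),\qquad b\in[(1-\phi)^Tb^*,\,b^*].$$
This function is continuous, vanishes at $\gamma=0$, and is positive for $\gamma>0$. Set $\gamma_0=1$. By compactness, we can choose $\gamma_{k+1}>0$ with
$$\max_{i,b}e_i(\gamma_{k+1},b)<\min_{i,b}e_i(\gamma_k,b).$$

We show by backward induction that the recommendation is the unique best action after every history. In slot $T$ this follows from (A3).

Let $Y_i$ propose in slot $t<T$ at fee $b$, after $k$ deviations. If she complies, she receives at least $M_i(t,b)+p_x\min e_i(\gamma_k,\cdot)$. This follows from enforceability when $k=0$, and from the definition of the baseline otherwise. If she deviates, the baseline follows, and she receives at most $M_i(t,b)+p_x\max e_i(\gamma_{k+1},\cdot)$. This is strictly smaller. ∎

### Proof of Lemma 3

In her own slots, $Y_i$ earns exactly $\pi(\beta_t,y_i(t,\beta_t))$. In every slot, the shadow fee moves as in the baseline. The recursion defining $U_i$ therefore gives, for $t<T$,
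$$U_i(t,\beta_t)=\mathbb E\big[\text{her profit in slot }t+U_i(t+1,\beta_{t+1})-J_i(t+1)\big].$$
Conditional on her proposing in slot $t$, the same expectation equals $M_i(t,\beta_t)$. Slot $T$ is played as in the baseline with $\beta_T=b_T$. Summing over the slots proves both claims. ∎

We record two consequences.

- **(C1)** The enforceability condition holds in every slot with $\beta_t=b_t$.
- **(C2)** Suppose that $t<T$, that $\beta_t=b_t=b$, that $X$ moves the fee to $y$, and that a reset follows. Then $J_i(t+1)\ge p_i(h(b)-y)$, by Lemma 1.

### Proof of Theorem 1

**Step 1: the reward.** In the *gift process*, $X$ mines blocks of size $1-b/(2b^*)$ and everyone else plays the baseline. Her fee update $b\mapsto b(1-\phi b/(2b^*))$ is increasing. She withholds at least
$$d=\min_{0\le b\le b^*}\big[D(b)-1+b/(2b^*)\big]>0.$$

Let $B(t,b)$ be the expectation of $b_t+\dots+b_{T-1}$ in the gift process started from $b_t=b$, with $B(t,b)=0$ for $t\ge T$. All fee updates are nondecreasing. Coupling the proposers shows that $B(t,\cdot)$ is nondecreasing. Set
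$$H=\sqrt T,\qquad K=\frac{H}{\phi\,d\,p_x(1-p_x)\min_ip_i}.$$

A *run* from $(t,b)$ follows the gift process, with a reset before each slot and after the last one. Its length is fixed when it starts.

- If $B(t,b)\ge K$, the run lasts the least number of slots for which the expected sum of fees reaches $K$.
- If $B(t,b)<K$, the run lasts through slot $T-1$. It is empty if $t=T$.

In both cases, the expected sum of fees in the run is at most $K+b^*$. In the first case, (C2) shows that the run gives $Y_i$ expected gains of at least $p_ip_x\phi dK$.

**Step 2: the plan.** Call $(t,b)$ *critical* if $B(t+2,(1-\phi)^2b)<K$. Every state with $t\ge T-2$ is critical. We define a shadow plan with $\beta_1=b^*$. At the start of a slot $t<T$ that is not part of an ongoing probe or run, proceed as follows.

- If $(t,b_t)$ is not critical, play a *cascade slot*. First, if $M_i(t,b_t)-M_i(t,\beta)>H$ for some $i$, where $\beta$ is the current shadow fee, perform a *forced reset*. Then, if $X$ proposes, she mines an empty block when $\beta_t=b_t$ and a block of size $D(\beta_t)$ otherwise.
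- If $(t,b_t)$ is critical, play a *probe*, followed by a run. The probe consists of slot $t$, and also of slot $t+1$ if $X$ proposed in slot $t$ and $t+1<T$. There is a reset before each slot of the probe, and $X$ mines empty blocks in it.

**Step 3: enforceability.** By (C1), only cascade slots need checking. In such a slot, $M_i(t,b_t)\le M_i(t,\beta_t)+H$. By Lemma 3, it suffices to show that the expected future gains are at least $H$.

The current sequence of cascade slots ends at a critical slot $\tau\le T-2$. Slot $\tau-1$ was not critical, so $B(\tau+1,(1-\phi)^2b_{\tau-1})\ge K$. With probability $1-p_x$, miner $X$ does not propose in slot $\tau$. A run then starts in slot $\tau+1$ at a fee $b_{\tau+1}\ge(1-\phi)^2b_{\tau-1}$, so $B(\tau+1,b_{\tau+1})\ge K$.

All gains are nonnegative. Their expectation is therefore at least $(1-p_x)p_ip_x\phi dK\ge H$.

**Step 4: counting interruptions.** If $X$ proposes both slots of a probe started at $(t,b)$, the following run starts at $(t+2,(1-\phi)^2b)$. By criticality, it lasts through slot $T-1$. Each probe is thus the last one with conditional probability at least $p_x^2$, and the expected number of probes is at most $p_x^{-2}$. Probes and runs contribute at most $(K+3b^*)/p_x^2$ to $\mathbb E\sum b_t$.

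A forced reset triggered by $i$ gives $J_i>p_iH$, because the other terms in $U_i$ are nonincreasing. The expected payoff of $Y_i$ is at most $p_i\bar VT+\sup R_i$, and $U_i(1,b^*)\ge\inf R_i$. By Lemma 3, the expected number of forced resets is at most
$$\sum_i\frac{p_i\bar VT+\sup R_i-\inf R_i}{p_iH}=O(\sqrt T).$$

An *episode* is a maximal sequence of consecutive cascade slots with no reset between them. Each episode starts with $\beta=b$, and does so in slot 1, after a run, or at a forced reset. The expected number of episodes is therefore $O(\sqrt T)$.

**Step 5: each episode is cheap.** We show that, conditional on its start, the expected sum of fees in an episode is bounded independently of $T$.

The first block of $X$ in an episode is empty. We call it the *seed*. The slots up to and including the seed contribute at most $b^*/p_x$ in expectation. Immediately after the seed, $b/\beta\le1-\phi$, so
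$$\psi:=-\log(1-b/\beta)\in\big(0,\ \log(1/\phi)\big].$$

Consider a later slot of the episode. Let $s$ be the size that moves the shadow fee, and let $s'$ be the real size. The ratio $b/\beta$ is multiplied by $g(s')/g(s)$. Hence $\psi$ decreases by $\log(1+z)$, where
$$z=\frac{\phi\,b\,(s-s')}{g(s)\,(\beta-b)}.$$
Put
$$a=\frac{\phi}{(1+\phi)P(0)},\qquad a'=\frac{\phi L}{1-\phi Lb^*}.$$
There are three cases.

- *Rational proposer.* We have $(\beta-b)s=u(b,s)-u(b,s')\le(P(0)-b)(s-s')$. Using $\log(1+z)\ge z/(1+z)$ and $\phi s\le g(s)\le1+\phi$, we obtain
$$\log(1+z)\ge\frac{\phi bs}{g(s)(P(0)-b)+\phi bs}\ge\frac{\phi bs}{g(s)P(0)}\ge a\,b\,s'.$$
- *Honest proposer.* Here $s=D(\beta)\ge1$ and $s'=D(b)$. By (A2), $z\ge-\phi Lb>-1$, so $\log(1+z)\ge-a'b$.
- *Proposer $X$.* Here $s'=s$, so $\psi$ does not change.

In particular, $b<\beta$ for the rest of the episode.

Let $\Psi=\psi+ab/\phi\ge0$. By (1), $\Psi$ decreases by $\log(1+z)-abs'+ab$ in each slot. This is at least $ab$ for a rational proposer. For the other proposers it is at least $ab-(2a+a')b$, since $s'\le2$. As $\nu_0=a/(2a+a')$, the expected decrease is at least $a(1-\nu/\nu_0)\,b$.

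Whether a slot belongs to the episode is decided before its proposer is drawn. We may therefore apply optional stopping, evaluating $\Psi$ at the end of the episode before any reset. The slots after the seed have an expected sum of fees of at most
$$\frac{\log(1/\phi)+ab^*/\phi}{a(1-\nu/\nu_0)}.$$

**Step 6: conclusion.** Steps 4 and 5 give $\mathbb E\sum_{t\le T}b_t=O(\sqrt T)$. Lemma 2 and (2) then prove the first claim. The displayed constants have the stated polynomial dependence, since $n\le1/\min_ip_i$.

In a cascade slot other than a seed, $X$ earns $u(b,D(\beta))\ge u(b,1)=V(1)-b$. In a run, she earns at least $V(1)-(1+P(0)/(2b^*))\,b$. Her remaining blocks are seeds, probe slots and slot $T$, and their expected number is $O(\sqrt T)$. This proves the second claim.

The third claim follows from Lemma 3, since all gains are nonnegative and the empty block in slot $T$ only raises $R_i$. ∎

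### Proof of Theorem 2

Let $c(b,y)=u^*(b)-\pi(b,y)\ge0$ be the cost of withholding, and let $\lambda=-\log(1-\phi)$.

**Step 1: a dichotomy.** *For every $r\in(0,1)$ there is $\delta>0$ such that every move from $b$ to $y<(1-r)b^*$ satisfies $c(b,y)\ge\delta$ or $\log(y/b)\ge\delta$.*

Choose $w\in(0,r/2]$ with $D((1-r/2)b^*)\ge1+2w$, and let $s$ be the size of the block. If $s\le D(b)-w$, then
$$c(b,y)\ge\min_{v\in[1,\bar s]}\int_{v-w}^v\big(P(\xi)-P(v)\big)\,d\xi>0.$$
Otherwise $s>1-w$, so $y>(1-r/2)b$. Since $y<(1-r)b^*$, this forces $b<(1-r/2)b^*$. Then $s>D(b)-w\ge1+w$, and $y/b>1+\phi w$. The dichotomy follows.

**Step 2: bounding the value of a low fee.** Fix $\varepsilon>0$, and let $G_t(b)=U(t,b)-U(t,b^*)$. Choose $r\in(0,\phi)$ such that $c(b^*,y)\le\varepsilon/2$ for all $y\in[(1-r)b^*,b^*]$. Take $\delta$ from Step 1 for this $r$, and put $\kappa=\bar V/\delta$. Suppose that $n$ is large enough that
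$$p(\bar V+\kappa\lambda)\le\min\{\rho\varepsilon/2,\ \nu\delta\}.$$
We prove by backward induction that
$$G_t(b)\le\varepsilon+p\kappa\log(b^*/b). \tag{4}$$
For $t=T+1$, we have $G_t\le p\bar V\le\varepsilon$.

Let $t\le T$ and $y=y(t,b)$. By symmetry,
$$U(t,b)=p\,\pi(b,y)+\rho\,U(t+1,y)+\nu\,U(t+1,h(b)).$$
The proposer prefers $y$ to the honest block, so
$$c(b,y)\le U(t+1,y)-U(t+1,h(b)). \tag{5}$$
Hence $U(t,b)\le p\bar V+U(t+1,y)-\nu c(b,y)$.

At the fee $b^*$, optimality gives $U(t+1,y(t,b^*))\ge U(t+1,y')-c(b^*,y')$ for every $y'\in\Gamma(b^*)$. Since $\pi\ge0$ and $h(b^*)=b^*$,
$$U(t,b^*)\ge\rho\big[U(t+1,y')-c(b^*,y')\big]+\nu\,U(t+1,b^*).$$
Subtracting the two bounds gives
$$G_t(b)\le p\bar V+G_{t+1}(y)-\nu c(b,y)-\rho\big[G_{t+1}(y')-c(b^*,y')\big].$$

If $y\ge(1-r)b^*$, take $y'=y$. Then
$$G_t(b)\le p\bar V+\nu(\varepsilon+p\kappa\lambda)+\rho\varepsilon/2\le\varepsilon.$$

Otherwise take $y'=b^*$. Then
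$$G_t(b)\le\varepsilon+p\kappa\log(b^*/b)+\big[p\bar V-p\kappa\log(y/b)-\nu c(b,y)\big].$$
If $\log(y/b)\ge\delta$, the bracket is nonpositive by the choice of $\kappa$. If $c(b,y)\ge\delta$, it is at most $p(\bar V+\kappa\lambda)-\nu\delta\le0$. By Step 1, one of these cases holds. This proves (4).

**Step 3: the fee stays high.** Let $\delta^\circ$ be the constant of Step 1 for $r=1-b^\circ/b^*$. Apply Step 2 with $\varepsilon=\min\{\bar V,\delta^\circ/2\}$. This gives the first claim.

Suppose that $y=y(t,b^\circ)<b^\circ$. Then $c(b^\circ,y)\ge\delta^\circ$ by Step 1. On the other hand, (5) and (4) give
$$c(b^\circ,y)\le G_{t+1}(y)\le\delta^\circ/2+p\kappa\big(\lambda+\log(b^*/b^\circ)\big).$$
This is less than $\delta^\circ$ for large $n$, a contradiction. So $y(t,b^\circ)\ge b^\circ$, and the second claim follows from monotonicity. Honest blocks never lower the fee, so the baseline stays in $[b^\circ,b^*]$. ∎

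### Proof of Theorem 3

**Parameters.** Since $\Lambda<0$, there is a quota $q\in(\hat s,1)$ with $\mu\ell(\bar s)+p_x\ell(0)+\rho\ell(q)<0$. Differentiating at $\alpha=0$ shows that, for some $\alpha\in(0,1]$,
$$\theta:=\mu\,g(\bar s)^\alpha+p_x\,g(0)^\alpha+\rho\,g(q)^\alpha<1.$$
We have $V(q)>V(\hat s)=u^*(b^*)$, so we can choose $b^\circ<b^*$ with $u^*(b^\circ)\le V(q)$. Take $\kappa$ and $n_0$ from Theorem 2, and put $\underline b=b^*T^{-1/\alpha}$.

**The plan.** Slots $1,\dots,T-1$ are divided into three consecutive phases. The last two have lengths $m$ and $k$, and the third starts in slot $t^*=T-k$.

1. *Collapse.* If $b>\underline b$, rational miners mine size $q$ and $X$ mines empty blocks. If $b\le\underline b$, everyone mines honestly. The fee never falls below $(1-\phi)\underline b$.
2. *Recovery.* Everyone mines honestly. Each block at a fee below $b^\circ$ multiplies the fee by at least $g(D(b^\circ))>1$. Thus some $m=O(\log T)$ ensures that $b_{t^*}\ge b^\circ$.
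3. *Reward.* Rational miners play the baseline, and $X$ moves the fee to $\max\{(1-\phi)b,\,b^\circ\}$. By Theorem 2, the fee stays at or above $b^\circ$.

We will take $k=O(n+\log T)$. If the three phases do not fit into $T$ slots, then $T=O(n+\log T)$ and the baseline plan already satisfies the claims.

**Fees during the collapse.** Let $Z_t=(b_t/b^*)^\alpha$, so that $b_t/b^*\le Z_t\le1$. In the first phase,
$$\mathbb E[Z_{t+1}\mid\text{past}]\le\theta Z_t+2/T.$$
From any point of that phase, the expected sum of its remaining fees is therefore at most $C=3b^*/(1-\theta)$.

**Enforceability.** The third phase is a shadow plan with a reset before every slot, so it is enforceable by (C1). Put
$$d^\circ=\min\{\phi b^\circ,\ h(b^\circ)-b^\circ\}>0.$$
By (C2), Lemma 3 and monotonicity, each rational miner values the plan from slot $t^*$ at no less than $U(t^*,b^*)+p\,p_xd^\circ k$.

Now let a rational miner propose in a slot $t<t^*$ at fee $b$. Each of her blocks in the first phase earns at least $V(q)$ minus the current base fee, and all her blocks earn at least $0$. Her payoff under the plan is therefore at least
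$$p\big[(t^*-t-1)V(q)-m\bar V-C\big]+U(t^*,b^*)+p\,p_xd^\circ k. \tag{6}$$

Any block she proposes leaves a fee of at least $(1-\phi)^2\underline b$. By the first part of Theorem 2,
$$M_i(t,b)\le2\bar V+O(p\log T)+U(t+1,b^*).$$
The baseline started from $b^*$ stays at or above $b^\circ$, where no block earns more than $V(q)$. Hence
$$U(t+1,b^*)\le p(t^*-t-1)V(q)+U(t^*,b^\circ),$$
and $U(t^*,b^\circ)\le U(t^*,b^*)+\bar V+O(p)$.

It follows that (6) is at least $M_i(t,b)$ once $p\,p_xd^\circ k\ge3\bar V+O(p\log T)$. Since $p=\rho/n$, some $k=O(n+\log T)$ suffices. By Lemma 2 and (2), the unique equilibrium burns at most $C+b^*(m+k+1)$ in expectation.

**Profit.** Under the stronger condition, choose $q\in(\hat s,1)$ with $\mu\ell(\bar s)+(1-\mu)\ell(q)<0$. Let $X$ also mine size $q$ in the first phase whenever $b>\underline b$, and replace $g(0)$ by $g(q)$ in $\theta$. The argument is otherwise unchanged. She earns at least $p_xT\,V(q)-O(n+\log T)$, and $V(q)>V(1)-b^*$. ∎

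### Proof of Theorem 4

Note that $\Lambda>0$ implies $\mu>0$. The fee never exceeds $b^*$, so by mining honestly $Y_i$ earns at least $V(\hat s)$ in each of her slots, whatever the others do. Her profit in a slot is at most $V(s_t)$. In any Nash equilibrium, therefore,
$$\mathbb E\sum_{t:\,Y_i\text{ proposes}}\big(V(s_t)-V(\hat s)\big)\ge-(\sup R_i-\inf R_i).$$

The concavity of $f$ gives $V(s)-V(\hat s)\le\sigma\,(\ell(s)-\ell(\hat s))$, where $\sigma=f'(\ell(\hat s))>0$. Summing over $i$, the rational miners' slots contribute at least $\rho T\ell(\hat s)-O(1)$ to $\mathbb E\sum_t\ell(s_t)$.

Each slot of $X$ contributes at least $\ell(0)$. Each honest slot contributes $\ell(D(b_t))\ge\ell(\bar s)-\phi Lb_t$, by (A2) and because $\ell'\le\phi$ on $[1,\bar s]$. Since $\sum_{t\le T}\ell(s_t)=\log(b_{T+1}/b^*)\le0$, we obtain
$$0\ge\Lambda T-\mu\phi L\,\mathbb E\sum_{t\le T}b_t-O(1).$$
Together with (2), this proves the theorem. ∎
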